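# Polylogarithmic Congestion for Confluent Flows in Acyclic Lossy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a generalized network, each arc $a$ multiplies the flow crossing it by a factor $\mu(a)$. The network is lossy if no multiplier exceeds one. A flow is confluent if every vertex forwards all of its flow along one arc. In an ordinary network, any flow can be made confluent while increasing its congestion, the largest vertex load, by a logarithmic factor. The known proof breaks down when arcs lose flow.

We present a deterministic polynomial-time algorithm that makes any flow in an acyclic lossy network confluent while increasing its congestion by a factor of $O(\log^3 n)$. The factor does not depend on the multipliers or the supplies. For nonnegative costs and any fixed $\epsilon>0$, the cost grows by a factor of at most $1+\epsilon$.

Neither assumption on the network can be dropped. With cycles, the necessary factor can be polynomial. With gains, it can be $\exp(\Omega(\sqrt{\log n}))$ even if no path of the given flow more than doubles its amount. Up to the constant in the exponent, the latter bound is tight when all multipliers are at least one and the given flow's paths have bounded multipliers.

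## 1 Introduction

Many networks cannot divide their flow. A router keeps one next hop for each destination, and a junction of a drainage system has one outlet. Flows obeying this restriction are called *confluent* [CRS06]. Many networks also fail to conserve flow: messages are filtered as they travel, and water seeps out of channels. Generalized networks model these losses with arc multipliers. In this paper, we ask how much capacity confluence requires in a network with losses.

Without capacities, confluence comes for free. Oldham [Old99] solves the uncapacitated problem, called the generalized shortest paths problem, with a Bellman-Ford computation whose answer leaves each vertex by a single arc. His approximation schemes then satisfy capacities by combining polynomially many such answers, and the combination splits flow arbitrarily. We show that, in an acyclic lossy network with uniform vertex capacities, a single confluent flow satisfies the capacities up to a polylogarithmic factor.

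For ordinary networks, the question is well understood. Chen, Kleinberg, Lovász, Rajaraman, Sundaram, and Vetta [CKL+07] convert any flow with $k$ sinks into a confluent flow with at most $1+\ln k$ times its congestion. They also show that a logarithmic factor is necessary. Arbitrary capacities make the problem hard to approximate within polynomial factors [SV15], while polylogarithmic bounds are known when capacities never decrease along an arc [SVW15, GKQ17]. After a change of units, such monotone networks are lossy networks in which all paths between two given vertices have the same multiplier. Another special case is scheduling on unrelated machines [LST90], which has arbitrary losses but only one layer of arcs. For general acyclic lossy networks, we know of no earlier bound below the trivial factor $n$.

| networks | increase in congestion | method |
|---|---|---|
| **ordinary** | | |
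| Chen et al. [CKL+07] | $\Theta(\log n)$ | sawtooth cycles |
| **lossy, one layer** | | |
| Lenstra, Shmoys, and Tardos [LST90] | at most $2$ | extreme points |
| **lossy, acyclic** | | |
| this paper | $O(\log^3 n)$ | extreme points + potential function |
| **lossy, with cycles** | | |
| this paper | at least $n^{1/3-o(1)}$ | two-way lines |
| **$\mu\ge1$, given paths gain at most a constant $\Gamma\ge 2$** | | |
| this paper | $\exp(\Theta(\sqrt{\log n}))$ | duality + [CKL+07] |

Table 1: Worst-case factors by which congestion grows when a flow on $n$ vertices is made confluent.

The algorithm of [CKL+07], like the unsplittable flow algorithm of [DGG99], repeatedly removes flow from interior arcs and reroutes it along an alternating cycle. In an ordinary network, this leaves the sinks' loads unchanged. In a lossy network, the rerouted flow no longer shrinks on the arcs it bypasses, and the given flow may be feasible only because of that shrinkage.

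Our algorithm instead solves a sequence of linear programs that account for all multipliers exactly. Each vertex begins with a cap on its load, and caps that are no longer needed are dropped. A counting argument shows that, at every extreme point, we can remove an arc, fix an arc, or drop a cap. One exceptional configuration requires us to understate some supplies slightly. The affected flow then either reaches a sink or loses half of its amount, so each supply needs to be understated only logarithmically often. A potential function, linear in the program's variables, keeps the fixed arcs from collecting too much supply.

Dropping constraints at extreme points is a classical technique [BF81, KLR+87, SL07], and our potential function is a relative of Raghavan's pessimistic estimators [Rag88]. The new parts are the choice of constraints and the count showing that they are few enough. We do not close the gap between $\log n$ and $\log^3 n$. Unlike the algorithms of [Old99], ours calls a linear programming solver.

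The next section defines the problem and states the main theorem. In §3, we describe partial solutions and the potential function. Four operations on partial solutions appear in §4. In §5, we prove that one of them always applies. Finally, §6 treats nonuniform capacities, cycles, and gains.

## 2 The Confluent Generalized Flow Problem

An instance consists of a directed graph $G=(V,A)$ with $n\ge2$ vertices and $m$ arcs, multipliers $\mu:A\to\mathbf Q_{>0}$, costs $c:A\to\mathbf Q_{\ge0}$, and supplies $d:V\to\mathbf Q_{\ge0}$. Parallel arcs are permitted. Vertices without outgoing arcs are *sinks*. The *load* of a vertex under $f:A\to\mathbf R_{\ge0}$ is

$$\ell(v)=d(v)+\sum_{a\text{ entering }v}\mu(a)f(a).$$

We call $f$ a *flow* if

$$\sum_{a\text{ leaving }v}f(a)=\ell(v)\qquad\text{for every non-sink }v.$$

Its *congestion* is the largest load, sinks included, and its *cost* is $c(f)=\sum_a c(a)f(a)$. It is *confluent* if at most one arc leaving each vertex has positive flow.

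The multiplier of a path is the product of the multipliers on it. The cost of a path is the cost incurred by one unit entering its first arc. The network is *lossy* if $\mu(a)\le1$ for every arc.

THEOREM 2.1. *Let $f_0$ be a flow of congestion $\lambda$ in an acyclic lossy network, and let $0<\epsilon\le1$. There is a confluent flow for the same supplies with congestion*

$$O\big(\epsilon^{-1}\log n\,\log^2(n/\epsilon)\big)\cdot\lambda$$

*and cost at most $(1+\epsilon)c(f_0)$. For rational $f_0$ and $\epsilon$, it can be computed deterministically in polynomial time.*

A flow of minimum congestion can be found by linear programming, which gives the following.

COROLLARY 2.1. *The minimum-congestion confluent flow problem in acyclic lossy networks has a polynomial-time $O(\log^3 n)$-approximation algorithm.*

We prove the theorem in §§3–5. By scaling, assume $\lambda=1$, so every supply is at most one. Discard all arcs without flow and all vertices without load. This creates no new sinks. If $c(f_0)=0$, all remaining arcs have cost zero. We use the parameters

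$$J=\lceil\log_2n\rceil,\qquad S=\lceil 6J/\epsilon\rceil,\qquad L=\lceil\log_2(16n/\epsilon)\rceil,\qquad F=123\,SL .$$

## 3 Partial Solutions and the Potential Function

In this section, we describe the state of the algorithm. It separates each load into a part whose path is already determined and a part that can still change.

Every non-sink vertex is either *settled* or *open*. A settled vertex has one *chosen* outgoing arc, which never changes. An open vertex has a nonempty set of *live* outgoing arcs, each with a value $f(a)\ge0$.

The *route* of a vertex $x$ follows chosen arcs from $x$ to the first open vertex or sink. If $x$ is itself open or a sink, its route is the single vertex $x$. Let $I(x)$ be the set of vertices $z$ on this route, including $x$, for which the subpath from $x$ to $z$ has multiplier at least $1/2$. Since the network is lossy, $I(x)$ is an initial segment of the route.

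The route of a live arc $a=(u,w)$ consists of $a$ followed by the route of $w$. We say $a$ *ends at* the last vertex of its route. Write $\bar\mu(a)$ and $\bar c(a)$ for the route's multiplier and cost. For $z\ne u$ on the route, let $\omega(a,z)$ be the multiplier of the subpath from $u$ to $z$. For all other $z$, let $\omega(a,z)=0$. The *variable load* of $z$ is

$$\varphi(z)=\sum_{a\text{ live}}\omega(a,z)f(a).$$

Each vertex $x$ owns one *parcel*, initially of size $d(x)$, which is always kept at the end of the route of $x$. When a parcel crosses an arc $a$, it pays $c(a)$ times its size, and then its size is multiplied by $\mu(a)$. The algorithm may also *trim* a parcel, multiplying its size by $1-2/S$. No parcel is trimmed more than $J$ times. The *fixed load* $\sigma(z)$ is the sum, over all parcels that have visited $z$, of their sizes when they were last at $z$. The *nominal cost* is

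$$C=(\text{payments made by parcels})+\sum_{a\text{ live}}\bar c(a)f(a).$$

For $B>0$, define

$$\psi_B(x,y)=\Big(1+\frac{x}{2BL}\Big)^L\Big(1+\frac yB\Big).$$

Let $\kappa=12n/(\epsilon\,c(f_0))$, or $\kappa=0$ if $c(f_0)=0$. The potential function is

$$\Psi=\sum_{v\text{ open}}\psi_S(\sigma(v),\varphi(v))+\sum_{z\in V}\psi_{2F}(\sigma(z),\varphi(z))+\kappa C .$$

When everything but $f$ is held fixed, $\Psi$ is an affine function of $f$.

Finally, every open vertex is either *capped*, with a cap $h(v)$, or *free*. We maintain six invariants.

1. For each open $v$, the values of its live arcs sum to $\sigma(v)+\varphi(v)$.
2. For each capped $v$, we have $\sigma(v)+\varphi(v)\le h(v)\le\sigma(v)+1$.
3. For each free $v$, exactly one live arc $a$ ends at $v$. Its tail $u$ is capped, and $\bar\mu(a)h(u)\le S$.
4. For each vertex $x$, some $z\in I(x)$ has $\varphi(z)\le F$.
5. A parcel that is at an open vertex and has been trimmed $i$ times has size at most $2^{-i}$.
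6. $\Psi\le4n+\kappa\,c(f_0)$.

Initially, every non-sink is open and capped with $h(v)=1$, every arc is live, and $f=f_0$. Then $\sigma=d$ and $\sigma+\varphi\le1$, so Invariants 1–5 hold. For $B\ge6$, we have $\psi_B(1,1)\le e^{1/(2B)}(1+1/B)\le2$, so Invariant 6 holds as well.

LEMMA 3.1. *The invariants imply the following bounds.*

*(a) $\varphi(v)\le1$ for capped $v$, and $\varphi(v)\le S$ for free $v$. This uses only Invariants 1–3.*

*(b) $\varphi(x)\le2F$ for every vertex $x$.*

*(c) $\sigma(v)\le2SL$ for open $v$, and $\sigma(z)\le4FL$ for every vertex $z$.*

*Proof.* For capped vertices, (a) follows from Invariant 2. For a free vertex, $\varphi(v)=\bar\mu(a)f(a)\le\bar\mu(a)h(u)\le S$.

For (b), take $z\in I(x)$ as in Invariant 4. Every live arc satisfies $\omega(a,z)\ge\omega(a,x)/2$, so $\varphi(x)\le2\varphi(z)\le 2F$.

For (c), all terms of $\Psi$ are nonnegative, and $\Psi\le16n/\epsilon\le2^L$. The inequality $\psi_B(x,y)\le2^L$ implies $x\le2BL$. □

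The potential function is designed so that converting variable load into fixed load cannot increase it.

LEMMA 3.2. *If $x\ge0$ and $0\le\delta\le y\le B$, then $\psi_B(x+\delta,y-\delta)\le\psi_B(x,y)$.*

*Proof.* The derivative of $\psi_B$ in the direction $(1,-1)$ is

$$\frac1B\Big(1+\frac{x}{2BL}\Big)^{L-1}\left[\frac12\Big(1+\frac yB\Big)-\Big(1+\frac x{2BL}\Big)\right],$$

which is nonpositive whenever $x\ge0$ and $y\le B$. □

## 4 The Four Operations

In this section, we present the operations that advance a partial solution, and we show that they preserve the invariants. To *recap* a free vertex $v$ means to make it capped with $h(v)=\sigma(v)+1$.

**Delete.** This applies to a live arc $a$ with $f(a)=0$ whose tail has another live arc. Discard $a$. If $a$ ended at a free vertex, recap that vertex.

**Settle.** This applies to an open vertex $u$ with exactly one live arc $a$. Make $u$ settled with chosen arc $a$, which ceases to be live. Move the parcels at $u$ along the route of $a$. If $a$ ended at a free vertex, then recap that vertex.

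**Release.** This applies to a capped vertex $v$ satisfying three conditions:

- exactly one live arc $a$ ends at $v$;
- the tail $u$ of $a$ is capped, and $\bar\mu(a)h(u)\le S$;
- no live arc leaving $v$ ends at a free vertex.

Make $v$ free.

**Trim.** This applies to a capped vertex $u$ satisfying three conditions:

- $u$ has exactly two live arcs, $a$ and $a'$;
- $a$ ends at a capped vertex, and $\bar\mu(a)h(u)>S$;
- $a'$ does not end at a free vertex.

Trim every parcel at $u$ that has been trimmed fewer than $J$ times. Discard $a$, and set $f(a')=\sigma(u)+\varphi(u)$. Visit the later open vertices in topological order, scaling the values of each one's live arcs to restore Invariant 1. Finally, Settle $u$.

LEMMA 4.1. *Delete, Settle, and Release preserve the invariants.*

*Proof.* Delete and Release change no load, no parcel, and no term of $\Psi$. A vertex recapped by Delete has variable load zero, so it satisfies Invariant 2. The first two conditions of Release establish Invariant 3 for $v$. The third ensures that no other free vertex depends on the cap of $v$.

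Consider Settle, and let $z\ne u$ lie on the route of $a$. The moving parcels add $\omega(a,z)\sigma(u)$ to $\sigma(z)$. The variable load $\varphi(z)$ loses the term $\omega(a,z)f(a)$. It gains $\omega(a,z)\varphi(u)$, because the routes that ended at $u$ now continue through $z$. Since $f(a)=\sigma(u)+\varphi(u)$, the net effect is to transfer $\omega(a,z)\sigma(u)$ from $\varphi(z)$ to $\sigma(z)$. No other load changes. The same calculation, with $\bar c(a)$ in place of $\omega(a,z)$, shows that $C$ is unchanged.

Thus Invariant 1 is preserved, as is Invariant 2 at vertices that were already capped. Suppose $a$ ended at a free vertex $v$. Then $u$ was capped, and $a$ was the only live arc ending at $v$. The new variable load of $v$ is therefore $\bar\mu(a)\varphi(u)\le1$, so recapping $v$ satisfies Invariant 2. Every remaining free vertex keeps its one incoming live arc, with the same route and the same capped tail. This gives Invariant 3.

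Invariant 4 persists because variable loads do not grow and the sets $I(x)$ do not shrink. Invariant 5 persists because parcels do not grow. Finally, the term $\psi_S$ of $u$ disappears from $\Psi$, and no other term increases, by Lemmas 3.1 and 3.2. □

The arc discarded by Trim carries only a small share of the load of $u$. Trimming makes room for that share on the other arc.

LEMMA 4.2. *Trim preserves the invariants.*

*Proof.* All quantities in this paragraph refer to the state before the operation. We have $\sigma(u)+1\ge h(u)>S\ge6$. Since $a$ ends at a capped vertex, Lemma 3.1(a) gives $\bar\mu(a)f(a)\le1$. Hence

$$f(a)<\frac{h(u)}S\le\frac{\sigma(u)+1}{S}.\tag{4.1}$$

By Invariant 5, the parcels at $u$ that have been trimmed $J$ times have total size at most $n2^{-J}\le1$. Trimming therefore lowers $\sigma(u)$ by at least

$$\frac2S\big(\sigma(u)-1\big)\ge\frac{\sigma(u)+1}S>f(a).$$

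It follows that the new value of $f(a')$ is at most its old value.

Consequently, the scaling step only lowers values. Before the final Settle, no load has increased, and neither has $C$ or $\Psi$. The only fixed load that has changed is $\sigma(u)$, and no free vertex has lost its incoming arc. All invariants therefore hold, except possibly the inequality $h(u)\le\sigma(u)+1$ and Invariant 5 for the newly trimmed parcels. The analysis of Settle used the former only when the chosen arc ended at a free vertex, which $a'$ does not. That analysis thus applies here, and only Invariant 5 remains to be checked.

If $a'$ ends at a sink, the trimmed parcels move to that sink and there is nothing to prove. Otherwise, $a'$ ends at a capped vertex. By (4.1), its old value was at least $\sigma(u)-(\sigma(u)+1)/S\ge2$, where $\sigma(u)>5$ is the old fixed load. Lemma 3.1(a) then gives $\bar\mu(a')\le1/2$. Every trimmed parcel is therefore at least halved before it reaches its next open vertex. □

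## 5 Extreme Points and the Rounding Algorithm

In this section, we show how to change $f$, without harming the invariants, so that some operation applies. Constraining the variable load of every vertex would produce too many constraints, so we first select a sparse set of vertices that protects the others.

Call a vertex $x$ *dense* if $\sum_{a\text{ live}}\omega(a,x)>41$. By Invariant 4, the vertices $z$ with $\varphi(z)\le F$ form a set that meets $I(x)$ for every dense $x$. Let $Z$ be an inclusion-minimal subset with this property. We call its members *guards*. Holding everything but $f$ fixed, consider the linear program

$$\begin{aligned}
\min\ &\Psi\\
\text{s.t. }&\textstyle\sum_{a\text{ live, leaving }v}f(a)=\sigma(v)+\varphi(v)&&\text{for all open }v,\\
&\sigma(v)+\varphi(v)\le h(v)&&\text{for all capped }v,\\
&\varphi(z)\le F&&\text{for all }z\in Z,\\
&f(a)\ge0&&\text{for all live }a.
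\end{aligned}\tag{5.1}$$

LEMMA 5.1. *Program (5.1) has an optimal extreme point. Replacing $f$ by this point preserves the invariants.*

*Proof.* The current $f$ is feasible. Every feasible point satisfies Invariants 1–3 and leaves the parcels and $\sigma$ unchanged. By Lemma 3.1, each of its values is at most $2SL+S\le3SL$. Hence the feasible region is a nonempty polytope.

At a feasible point, a vertex $x$ that is not dense has $\varphi(x)\le41\cdot3SL=F$. A dense vertex $x$ has a guard in $I(x)$. This proves Invariant 4. Invariant 5 does not involve $f$, and Invariant 6 follows from optimality. □

We next count the guards. For an open vertex $v$, let $\deg(v)$ be the number of live arcs ending at $v$. Define

$$Y=\#\{\text{live arcs ending at sinks}\}+\sum_{v\text{ open}}\max(\deg(v)-2,\,0).$$

LEMMA 5.2. $41\,|Z|\le8Y$.

*Proof.* By minimality, each guard $z$ has a dense vertex $x_z$ with $I(x_z)\cap Z=\{z\}$. These vertices are distinct.

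Suppose three of them, $x_1,x_2,x_3$, appear in this order along one route. The sets $I(x_1),I(x_2),I(x_3)$ are subpaths of that route, and their last vertices appear in the same order, possibly with ties. If $x_3\in I(x_1)$, then $I(x_2)\subseteq I(x_1)\cup I(x_3)$. The guard of $x_2$ would then lie in $I(x_1)$ or $I(x_3)$, which is impossible. So the multiplier from $x_1$ to $x_3$ is less than $1/2$. It follows that every live arc $a$ satisfies

$$\sum_{z\in Z}\omega(a,x_z)\le2\left(1+\tfrac12+\tfrac14+\cdots\right)=4.$$

Since $\omega\le1$, a dense vertex $x$ has $\omega(a,x)>0$ for more than 41 live arcs, and all of them end at the same vertex. Each arc with a nonzero sum above therefore ends at a sink or at an open vertex $v$ with $\deg(v)>41$. For such $v$, we have $\deg(v)\le2(\deg(v)-2)$. Hence there are at most $2Y$ such arcs, and

$$41\,|Z|\le\sum_{z\in Z}\sum_{a\text{ live}}\omega(a,x_z)\le8Y.\qquad\square$$

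LEMMA 5.3. *If some vertex is open and $f$ is an extreme point of (5.1), then one of the four operations applies.*

*Proof.* Suppose none applies. Then every open vertex has at least two live arcs, and every live arc has positive value. Among the open vertices, let

- $t$ be the number of free vertices,
- $s$ be the number of capped vertices with $\deg=0$,
- $k$ be the number of capped vertices with $\deg\ge1$, and
- $k_1$ be the number of capped vertices with $\deg=1$.

Counting the live arcs by their tails, their number is

$$e=2(s+k+t)+X,\tag{5.2}$$

where $X\ge0$ is the total amount by which the open vertices' live out-degrees exceed two. Put $\Delta=s+t+X$.

At an extreme point, the number of positive variables is at most the number of nontrivial constraints other than nonnegativity. The caps of the $s$ vertices with $\deg=0$ involve no variables. Hence $e\le(s+k+t)+k+|Z|$, which by (5.2) says

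$$\Delta\le|Z|.\tag{5.3}$$

Counting the live arcs by where they end gives $e=t+k_1+2(k-k_1)+Y$. Comparing with (5.2),

$$Y=2s+t+X+k_1.\tag{5.4}$$

We now bound $k_1$. Let $v$ be capped with $\deg(v)=1$, let $a$ be the live arc ending at $v$, and let $u$ be its tail. At least one of the following holds.

1. A live arc leaving $v$ ends at a free vertex. There are at most $t$ such $v$.
2. The vertex $u$ has at least three live arcs. At most $3X$ live arcs leave such vertices.
3. The vertex $u$ is free and has two live arcs. At most $2t$ live arcs leave such vertices.
4. The vertex $u$ has two live arcs, and the one other than $a$ ends at a free vertex. There are at most $t$ such arcs $a$.

Indeed, if all four fail, then Release applies to $v$ when $\bar\mu(a)h(u)\le S$, and Trim applies to $u$ otherwise. Thus $k_1\le4t+3X$, and (5.4) gives $Y\le5\Delta$.

The live arcs of the topologically last open vertex end at sinks. So $Y>0$, and hence $\Delta>0$. By Lemma 5.2, $|Z|\le\frac{40}{41}\Delta<\Delta$. This contradicts (5.3). □

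```
Input: a flow f0 of congestion 1 in an acyclic lossy network, accuracy ε
Output: a confluent flow for the same supplies
// Initialization
  f ← f0; make every arc live
  for all non-sinks v do
    make v open and capped, with h(v) ← 1
// Rounding
  while some vertex is open do
    choose a minimal set Z of guards
    f ← an optimal extreme point of (5.1)
    apply one of Delete, Settle, Release, and Trim
  return the flow sending each original supply along the chosen arcs
```

Algorithm 1: Confluent Rounding for Acyclic Lossy Networks

*Proof of Theorem 2.1.* By Lemmas 4.1, 4.2, 5.1, and 5.3, each iteration of Algorithm 1 can be carried out and preserves the invariants. Every operation other than Release reduces the number of live arcs and recaps at most one vertex. So there are at most $m$ such operations and at most $n+m$ Releases.

At termination, every parcel has followed the chosen arcs to a sink. Each was trimmed at most $J$ times, and

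$$(1-2/S)^J\ge1-2J/S\ge1-\epsilon/3.$$

The returned flow therefore has load at most $\sigma(z)/(1-\epsilon/3)$ at each vertex $z$. By Lemma 3.1(c), this is at most $6FL=O(SL^2)$, which is the claimed bound.

If $c(f_0)=0$, the returned flow has cost zero. Otherwise, Invariant 6 gives $C\le c(f_0)+4n/\kappa=(1+\epsilon/3)c(f_0)$. The returned flow costs at most $C/(1-\epsilon/3)\le(1+\epsilon)c(f_0)$.

It remains to bound the sizes of the numbers. The quantities $\omega$, $\bar c$, $\sigma$, and $h$ are sums of polynomially many products of input numbers and powers of $1-2/S$. None depends numerically on earlier extreme points. Hence every instance of (5.1) has polynomial encoding length, and an optimal extreme point can be found in polynomial time. The values produced by the scaling step of Trim solve a triangular linear system of polynomial encoding length. A minimal set of guards can be found greedily. □

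## 6 Other Generalized Networks

This section examines the hypotheses of Theorem 2.1. We first permit nonuniform capacities. We then show that the theorem fails with cycles and with gains, and we determine how badly it fails for bounded gains.

**6.1 Nonuniform Capacities.** Suppose each vertex has a capacity $U(v)>0$, and define congestion as $\max_v\ell(v)/U(v)$.

COROLLARY 6.1. *Theorem 2.1 holds in every acyclic network in which $\mu(a)U(v)\le U(w)$ for each arc $a=(v,w)$.*

*Proof.* Measure the flow at $v$ in units of $U(v)$. All capacities become one, and the multiplier of $a$ becomes $\mu(a)U(v)/U(w)\le1$. □

In an ordinary network, flow cycles can be cancelled first. The corollary therefore includes the monotone networks mentioned in §1.

**6.2 Networks with Cycles.** In a lossy network, cancelling a cycle leaves more flow to dispose of. This obstacle is real, even for flows composed of simple paths to a sink.

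LEMMA 6.1. *For every integer $q\ge5$, there is a lossy network with $O(q^3\log q)$ vertices that has a flow of congestion at most one, composed of simple paths to a sink, but in which every confluent flow has congestion at least $q/2$.*

*Proof.* Let $\rho=1-q^{-2}$, and let $N$ be the least integer with $\rho^{2N}\le1/q$. Then $N=O(q^2\log q)$ and $\rho^N\ge\rho/\sqrt q$. Take $q$ lines, each with vertices $0,\dots,2N$. Join neighbors in both directions by arcs of multiplier $\rho$. Both ends of each line have supply $1/2$ and an arc of multiplier one to a common sink.

Send each supply to the opposite end of its line and then to the sink. Each line vertex has load at most one, and the sink has load $q\rho^{2N}\le1$.

Now consider a confluent flow. If every line has an end that uses its arc to the sink, the sink's load is at least $q/2$. Otherwise, both ends of some line point inward. Each of its two supplies then travels inward until it enters a cycle of two arcs. The supplies cannot pass each other, so one of them reaches its cycle within $N$ steps. The load there is at least

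$$\frac{\rho^N}{2(1-\rho^2)}\ge\frac{\rho\,q^{3/2}}4\ge\frac q2.\qquad\square$$

**6.3 Networks with Gains.** Theorem 2.1 concerns collecting fixed supplies through lossy arcs. One may instead wish to deliver fixed demands through lossy arcs, feeding each vertex by a single arc. Reversing the arcs and inverting their multipliers turns this into a confluent flow problem with $\mu\ge1$.

Call a flow *$\Gamma$-bounded* if it divides each supply among simple paths to sinks, each having multiplier at most $\Gamma$. In the delivery problem, this says that every path in use delivers at least a $1/\Gamma$ fraction of what it draws.

LEMMA 6.2. *For all integers $\Gamma\ge2$ and $r\ge1$, there is an acyclic network with $\mu\ge1$ and at most $4\Gamma^{r^2}$ vertices that has a $\Gamma$-bounded flow of congestion at most $\Gamma+1$, but in which every confluent flow has congestion at least $\Gamma^r$.*

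*Proof.* Take the nodes of a complete $\Gamma^r$-ary tree of height $r$. Give each node $x$ a unit supply and a private sink $t_x$. For each inner node $x$, create a path that starts at $x$, visits the children of $x$ in order, and ends at $t_x$. Its first arc has multiplier $\Gamma$. Join each leaf directly to its sink. All other multipliers are one. Sending each supply along its own path gives loads of at most $\Gamma+1$.

In a confluent flow, follow the root's supply. If it reaches the sink of an inner node, it has visited all $\Gamma^r$ children of that node and merged with their supplies. If it reaches the sink of a leaf, it has crossed $r$ arcs of multiplier $\Gamma$. In either case, that sink has load at least $\Gamma^r$. □

For fixed $\Gamma$, the ratio in the lemma is $\exp(\Omega(\sqrt{\log n}))$. To match it, we use the following theorem of [CKL+07]: given an ordinary flow of congestion $\lambda$ in a network with $k$ sinks, one can compute in polynomial time a confluent flow of congestion at most $(1+\ln k)\lambda$.

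LEMMA 6.3. *Suppose $\mu\ge1$, $2\le\Gamma\le n$, and there is a $\Gamma$-bounded flow of congestion at most one. Then a confluent flow of congestion $\exp(O(\sqrt{\log\Gamma\,\log n}))$ can be computed in polynomial time. The network may contain cycles.*

*Proof.* Let $\beta=\lceil\sqrt{\log n/\log\Gamma}\,\rceil$ and $M=2\Gamma^\beta$. Form an auxiliary instance with multipliers $\mu^\beta$ and supplies $d'$, where $d'$ adds $1/n$ to each positive supply. Dividing $d'$ among the paths of the $\Gamma$-bounded flow, in the same proportions, gives an auxiliary flow $f'$ of congestion at most $M$.

Compute an auxiliary flow $g$ that minimizes the total load of the sinks, subject to all loads being at most $2M$. The dual program maximizes $P-2M\sum_vy(v)$, where $P=\sum_vd'(v)\pi(v)$, subject to $y\ge0$ and

$$\pi(v)\le y(v)+\mu(a)^\beta\pi(w)\ \text{ for arcs }a=(v,w),\qquad\pi(t)=y(t)+1\ \text{ for sinks }t.$$

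Fix an optimal dual solution. Its value is nonnegative, so $M\sum_vy(v)\le P/2$. Multiplying the arc constraints by $f'$ and summing gives $P\le M\sum_vy(v)+nM$. Hence $P\le2nM$.

Let $H$ be the part of the support of $g$ reachable from vertices with positive supply. Every vertex of $H$ can reach a sink in $H$. Otherwise, the vertices that cannot would form a set that receives or supplies flow, sends none out, and loses none internally.

By complementary slackness, the dual constraints are tight on the arcs of $H$. Thus $\pi\ge1$ throughout $H$, and $\pi(v)\ge\mu(a)^\beta\pi(w)$ on each of its arcs. A vertex with positive supply has $\pi(v)\le nP\le4n^2\Gamma^\beta$. Every walk in $H$ starting at such a vertex therefore has original multiplier at most $\Gamma(4n^2)^{1/\beta}$.

Now set all multipliers to one, and route $d$ through $H$, splitting at each vertex in the proportions used by $g$. Expanding the loads as sums over walks shows that they are at most the loads of $g$, and so at most $2M$. Apply the theorem of [CKL+07] within $H$, and then restore the original multipliers on the resulting forest. The congestion is at most

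$$2M(1+\ln n)\,\Gamma\,(4n^2)^{1/\beta}=\exp\!\big(O(\sqrt{\log\Gamma\,\log n})\big).\qquad\square$$

Thus, in acyclic networks, the two directions of lossy flow behave differently. Collecting supplies along a forest requires only a polylogarithmic increase in congestion, however large the losses are. Delivering demands along a forest can require more than any polylogarithmic increase, even when no path of the given flow loses more than half of its amount.
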